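# A short proof of the eDNAPlus study design formulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

Designing a DNA-based biodiversity survey means choosing the numbers of sites, samples, PCR replicates and spike-ins. Diana et al. (2022) guide this choice with two posterior variance formulae for a normal crossed-effects model, which they derive by a long block-matrix calculation. We obtain both from one scalar calculation, after averaging the data within sites and rotating the averages. The argument covers every balanced design and gives an explicit error bound for the approximation in the second formula. It also shows that the printed statement needs two amendments. The formula for a difference in log-biomass lacks a factor of 2. The formula for a covariate coefficient is correct when the coefficients of the other species are held fixed, as they are in the original derivation. We also give the variances when those coefficients are unknown or shared.

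*Keywords: crossed-effects model, environmental DNA, orthogonal contrasts, posterior variance, spike-ins*

## 1 Introduction

Metabarcoding lets ecologists monitor many species at once from the DNA in environmental samples. The resulting reads measure biomass only indirectly, because noise enters both in the field and in the laboratory. The eDNAPlus framework of Diana et al. (2022) models both stages. Its main theoretical result, Proposition 4.1 of that paper, describes how replication and spike-ins affect the precision of inference. All our comments on that result refer to the 2022 preprint, which we have not compared with the journal version.

### 1.1 Study design and associated challenges

Sampling effects are nested within sites, whereas laboratory effects are crossed: a *species effect* is shared by all PCRs, and a *pipeline effect* is shared by all species in one PCR. The joint distribution of the reads is therefore awkward to handle directly. However, the quantities of interest are contrasts between sites. In a contrast the species effects cancel and the pipeline effects collapse to a single number, so it remains only to find how well that number is measured.

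### 1.2 Existing approaches

The only earlier proof known to us is in the supplement of Diana et al. (2022). It integrates out four layers of latent variables in turn, using six auxiliary lemmas, and tracks the blocks of a precision matrix with one row per observation.

The tools we use instead are standard. Separating averages from deviations is the classical analysis of variance of a balanced design (Tjur, 1984), and Papaspiliopoulos et al. (2020) give related posterior factorisations for crossed effects. Gagnon-Bartsch and Speed (2012) use control genes, whose coefficients are known, to estimate shared unwanted variation. The closest argument to ours is that of Wang et al. (2017, Sections 2.2 and 3.2.1). Following Sun et al. (2012), they rotate the data so that one row carries the covariate effects, and then estimate the shared factor in that row from controls. Our contribution is to apply these ideas to the eDNAPlus model. No result from these papers is assumed.

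### 1.3 Structure of the paper

Section 2 defines the model. Section 3 states the results and compares them with the printed ones, and Section 4 discusses their implications. The complete proofs follow in Appendix A.

## 2 Model

There are $n\ge2$ sites, indexed by $i$, with $M\ge1$ samples per site, indexed by $m$, and $K\ge1$ PCR replicates per sample, indexed by $k$. Species $s=1,\dots,S$ are the targets, and species $s=S+1,\dots,S+S^\star$ are the spike-ins, where $S\ge1$ and $S^\star\ge0$. The model is

$$
\begin{cases}
y^s_{imk}\sim \mathrm N(\lambda_s+u_{imk}+v^s_{im},\ \sigma_y^2),\\
v^s_{im}\sim \mathrm N(l^s_i,\sigma^2)\ \text{ for } s\le S,\qquad v^s_{im}=0\ \text{ for } s>S,\\
u_{imk}\sim \mathrm N(0,\sigma_u^2),\qquad \lambda_s\sim \mathrm N(0,\sigma_\lambda^2).
\end{cases}
$$

Here $l_i^s$ is the log-biomass, $\lambda_s$ the species effect and $u_{imk}$ the pipeline effect. All noise terms are independent, and their variances are known, positive and finite.

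**No covariate case.** All the $l^s_i$ have flat priors. We set $\tau=0$ in this case.

**Regression case.** Independently, $l^s_i\sim \mathrm N(X_i\beta_s,\tau^2)$ for $s\le S$. We write $\bar X$ for the mean of the covariate values and assume that $D=\sum_i(X_i-\bar X)^2>0$. The coefficients other than $\beta_s$ are denoted by $\beta_{-s}$.

In both cases we define

$$
a=\tau^2+\frac{\sigma^2}{M}+\frac{\sigma_y^2}{MK},\qquad b=\frac{\sigma_y^2}{MK},\qquad w=\frac{\sigma_u^2}{MK}.
$$

These are the variances, after averaging within a site, of the noise of a target, the noise of a spike-in and the pipeline effect. With $\rho=\sigma_u^2/\sigma_y^2$, we also define

$$
g=\left(\frac1w+\frac{S^\star}{b}\right)^{-1}=\frac{\sigma_u^2}{MK(1+S^\star\rho)}.
$$

## 3 Study design

### 3.1 Theoretical results

**Proposition 3.1.** *Fix a target species $s$.*

*(a) In the no covariate case, for every $\sigma_\lambda^2$,*

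$$
\operatorname{Var}(l^s_1-l^s_2\mid y)=\frac2M\left(\sigma^2+\frac{\sigma_y^2}{K}\left(1+\frac{\rho}{\rho S^\star+1}\right)\right). \tag{1}
$$

*(b) In the regression case, give $\beta_s$ a flat prior, fix $\beta_{-s}$ at any value, and let*

$$
V=\left(\tau^2+\frac1M\Big(\sigma^2+\frac{\sigma_y^2}{K}\Big)\right)\left(1+\frac{\sigma_u^2}{\sigma_y^2+(M\tau^2+\sigma^2)K(1+S^\star\rho)+\sigma_u^2(S+S^\star-1)}\right).
$$

*Then*

$$
\frac1{\operatorname{Var}(\beta_s\mid y,\beta_{-s})}=\frac DV+\delta,\qquad 0\le\delta\le\frac{\bar X^2}{\sigma_\lambda^2}. \tag{2}
$$

*In particular, the formula*

$$
\operatorname{Var}(\beta_s\mid y,\beta_{-s})=\frac{V}{n-1} \tag{3}
$$

*holds in each of the following senses:*

- *(i) exactly, for every $\sigma_\lambda^2$, if the covariate is standardised so that $\bar X=0$ and $D=n-1$;*
- *(ii) in the limit $\sigma_\lambda^2\to\infty$, if $D=n-1$;*
- *(iii) in the same limit, if the $X_i$ are independent $\mathrm N(0,1)$ variables and the posterior precision is averaged over them before being inverted.*

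Equation (1) is twice equation (6) of Diana et al. (2022), and the factor is necessary. Take $S=M=K=1$ and $S^\star=0$. Then $y$ equals $l$ plus centred normal noise, so under a flat prior the posterior covariance of $l$ is the covariance of that noise. This gives $\operatorname{Var}(l_1-l_2\mid y)=2(\sigma^2+\sigma_y^2+\sigma_u^2)$, whereas the printed formula gives half of this. The last line of the original derivation does contain a factor of 2, so the omission appears to be a misprint.

The right-hand side of (3) is exactly that of their equation (7). Their statement leaves the treatment of the other species and of the covariate implicit, but their derivation specifies both. It gives all other species mean zero, which means $\beta_{-s}=0$. It then replaces $\sum_iX_i^2$ and $(\sum_iX_i)^2$ in the precision by their expectations under independent standard normal covariates. Reading their assumption of large $\sigma_\lambda^2$ as a limit with the other variances fixed, their result is case (iii) with $\beta_{-s}=0$.

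### 3.2 Unknown or shared coefficients

The printed statement writes $\beta$ without a species index, and so admits two other readings. The next proposition covers both.

**Proposition 3.2.** *In the regression case, the following hold exactly if $\bar X=0$, and otherwise in the limit $\sigma_\lambda^2\to\infty$.*

*(a) If $\beta_1,\dots,\beta_S$ all have flat priors, then $\operatorname{Var}(\beta_s\mid y)=(a+g)/D$.*

*(b) If $\beta_1=\dots=\beta_S=\beta$, with a flat prior on $\beta$, then $\operatorname{Var}(\beta\mid y)=(a/S+g)/D$.*

The three readings coincide when $S=1$, but not in general. For example, with $S=2$, $S^\star=0$, $M=K=1$ and all variances equal to 1, we have $V=15/4$, $a+g=4$ and $a/S+g=5/2$. The conditioning in (3) therefore cannot be dropped.

## 4 Discussion

Apart from the scale factors $2$ and $1/(n-1)$, both design formulae are values of one expression,

$$
F_J(a,b)=a+\left(\frac1w+\frac{S^\star}{b}+\frac Ja\right)^{-1}. \tag{4}
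$$

The first term is the noise of the species of interest. The second is the remaining uncertainty about the pipeline effect, whose precision comes from its prior, from the $S^\star$ spike-ins, and from $J$ targets whose means are known. Equation (1) has $J=0$ and equation (3) has $J=S-1$.

The factor of 2 does not alter comparisons between designs, but the value of $J$ can. As $S$ grows, $V$ tends to $a$ even without spike-ins, because species with known coefficients act as controls. If all coefficients have flat priors, additional targets give no such benefit, and (3) understates the reduction in variance due to spike-ins. Like the original proposition, these conclusions concern the balanced normal model with known variances, rather than the full count model.

## Appendix A: Proof of study design results

### A.1 Lemmas

For a target, let $\mu_i^s=l_i^s$ in the no covariate case and $\mu_i^s=X_i\beta_s$ in the regression case. For a spike-in, let $\mu_i^s=0$. Take any orthonormal basis $c_1,\dots,c_n$ of $\mathbb R^n$ with $c_n=(1,\dots,1)/\sqrt n$, and define

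$$
\bar y_i^s=\frac1{MK}\sum_{m,k}y^s_{imk},\qquad z_j^s=\sum_i c_{ji}\,\bar y_i^s,\qquad \theta_j^s=\sum_i c_{ji}\,\mu_i^s .
$$

We call $z_j=(z_j^1,\dots,z_j^{S+S^\star})$ *row $j$*, and define $\theta_j$ likewise.

**Lemma A.1.** *As a function of $\mu$, we have $p(y\mid\mu)\propto\prod_{j=1}^n p(z_j\mid\theta_j)$. Given $\mu$,*

$$
z_j^s=\theta_j^s+U_j+e_j^s, \tag{5}
$$

*where all the $U_j$ and $e_j^s$ are independent centred normal variables and $\operatorname{Var}(U_j)=w$. For $j<n$, the variance of $e_j^s$ is $a$ for a target and $b$ for a spike-in. For $j=n$, these variances are $a+n\sigma_\lambda^2$ and $b+n\sigma_\lambda^2$.*

*Proof.* Given $\mu$, the vector $y$ is normal, with a covariance that does not involve $\mu$. Relabelling the samples within a site, or the PCRs within a sample, preserves its distribution and fixes every site average. Hence the covariance of $y^s_{imk}$ with any site average is the same for all $(m,k)$. The deviations $y^s_{imk}-\bar y^s_i$ are thus uncorrelated with all the site averages, and so are jointly independent of them. The deviations have mean zero, so their distribution does not involve $\mu$. Therefore $p(y\mid\mu)\propto p(\bar y\mid\mu)$.

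Averaging the model within a site gives

$$
\bar y_i^s=\mu_i^s+\lambda_s+\bar u_i+\varepsilon_i^s,
$$

where all the $\lambda_s$, $\bar u_i$ and $\varepsilon_i^s$ are independent centred normal variables. The variance of $\bar u_i$ is $w$, and that of $\varepsilon_i^s$ is $a$ for a target and $b$ for a spike-in. Each of the vectors $(\bar u_i)_i$ and $(\varepsilon_i^s)_i$ has independent, identically distributed entries, so its distribution is unchanged by an orthonormal change of basis. The constant vector $(\lambda_s,\dots,\lambda_s)$ becomes $(0,\dots,0,\sqrt n\lambda_s)$. Absorbing $\sqrt n\lambda_s$ into $e_n^s$ gives (5), and the independence of the rows gives the product. ∎

**Lemma A.2.** *Consider a single row $z^t=\theta^t+U+e^t$ of the form (5), with noise variances $a'>0$ for targets and $b'>0$ for spike-ins. Suppose that $\theta^t$ is known for the spike-ins and for $J<S$ targets, and has a flat prior for the other targets. Then each unknown $\theta^s$ has a normal posterior with variance $F_J(a',b')$, as defined in (4).*

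*Proof.* The joint posterior density of $U$ and the unknown $\theta^t$ is proportional to

$$
\mathrm N(U\mid0,w)\prod_{t\text{ known}}\mathrm N\big(U\mid z^t-\theta^t,\operatorname{Var}(e^t)\big)\prod_{t\text{ unknown}}\mathrm N(\theta^t\mid z^t-U,a').
$$

Each factor of the last product integrates to 1 over its own $\theta^t$. Collecting the coefficients of $U^2$ in the other factors shows that $U\mid z$ is normal with precision $1/w+S^\star/b'+J/a'$. Since $\theta^s\mid U,z\sim\mathrm N(z^s-U,a')$, it follows that $\theta^s\mid z$ is normal with variance $a'+\operatorname{Var}(U\mid z)=F_J(a',b')$. ∎

### A.2 Proof of Proposition 3.1

**(a)** Choose $c_1=(1,-1,0,\dots,0)/\sqrt2$, so that $l_1^s-l_2^s=\sqrt2\,\theta_1^s$. The flat prior on $l$ is a flat prior on the $\theta_j^t$ with $t\le S$. By Lemma A.1 the posterior factorises over rows, and by Lemma A.2 each factor is proper. Applying Lemma A.2 to row 1 with $J=0$ gives

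$$
\operatorname{Var}(l_1^s-l_2^s\mid y)=2F_0(a,b)=2(a+g).
$$

Since $\tau=0$ and $\sigma_u^2=\rho\sigma_y^2$, this is (1).

**(b)** Choose $c_{1i}=(X_i-\bar X)/\sqrt D$. Then $X=\sqrt D\,c_1+\sqrt n\,\bar X c_n$, so for every target $t$,

$$
\theta_1^t=\sqrt D\,\beta_t,\qquad \theta_n^t=\sqrt n\,\bar X\beta_t,\qquad \theta_j^t=0\quad(1<j<n). \tag{6}
$$

Only rows 1 and $n$ can involve $\beta_s$. When $J=S-1$ there is a single unknown in Lemma A.2, and its posterior is its normalised likelihood. Hence the likelihoods of these two rows, as functions of $\theta_1^s$ and $\theta_n^s$, are proportional to normal densities with variances

$$
F_{S-1}(a,b)\qquad\text{and}\qquad V'=F_{S-1}(a+n\sigma_\lambda^2,\ b+n\sigma_\lambda^2)\ \ge\ n\sigma_\lambda^2 .
$$

Multiplying them and using (6), we obtain

$$
\frac1{\operatorname{Var}(\beta_s\mid y,\beta_{-s})}=\frac{D}{F_{S-1}(a,b)}+\frac{n\bar X^2}{V'} .
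$$

The last term lies between $0$ and $\bar X^2/\sigma_\lambda^2$. Moreover,

$$
F_{S-1}(a,b)=a\left(1+\frac1{a/g+S-1}\right)=a\left(1+\frac{\sigma_u^2}{MKa(1+S^\star\rho)+(S-1)\sigma_u^2}\right)=V,
$$

because $MKa=(M\tau^2+\sigma^2)K+\sigma_y^2$ and $\sigma_y^2(1+S^\star\rho)=\sigma_y^2+S^\star\sigma_u^2$. This proves (2), and (i) and (ii) follow immediately.

For (iii), we have $D>0$ almost surely, $\mathrm E(D)=n-1$ and $\mathrm E(\bar X^2)=1/n$. By (2), the expected precision differs from $(n-1)/V$ by at most $1/(n\sigma_\lambda^2)$, which tends to zero. ∎

### A.3 Proof of Proposition 3.2

We use the basis that gave (6). If $\bar X=0$, row $n$ does not involve the coefficients. Otherwise its covariance matrix is at least $n\sigma_\lambda^2I$, so its contribution to their precision matrix tends to zero as $\sigma_\lambda^2\to\infty$. The contribution of row 1 is positive definite and does not depend on $\sigma_\lambda^2$. It therefore suffices to use row 1.

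For (a), Lemma A.2 with $J=0$ gives $\sqrt D\,\beta_s$ the variance $a+g$.

For (b), all targets have the same $\theta_1^t=\sqrt D\,\beta$. The deviations of $z_1^1,\dots,z_1^S$ from their average involve neither $\beta$ nor $U_1$, and are independent of that average and of the spike-in entries. We may therefore replace the targets by their average, which acts as one target with noise variance $a/S$. Lemma A.2 then gives $\sqrt D\,\beta$ the variance $F_0(a/S,b)=a/S+g$. ∎
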